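\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defini}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Frule}{\mathcal{F}_{\mathrm{rule}}}
\newcommand{\Fmax}{\mathcal{F}_{\max}}

\title{Non-Redundancy Determines the Regret of Causal Bandits\\ with Logical Reward Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal bandits in which the learner knows the distribution that each intervention induces on the parents of the reward. \citet{lu2020} obtained regret $\tilde O(\sqrt{KT})$, where the number $K$ of parent configurations is exponential in the number of parents. We determine what replaces $K$ when the learner also has logical knowledge of how the parents produce the reward. If the mean reward is raised on an unknown member of a set family $\cC$, the minimax regret over causal models is $\tilde\Theta(\sqrt{sT})$, where $s$ is the size of the largest identity submatrix of $\cC$, known as its non-redundancy. If the members of $\cC$ are sufficient causes of unknown strengths, a layered version of $s$ gives the minimax regret at every horizon. Both results hold for every family that is not a chain. They follow from a new bound for causal Thompson Sampling with an arbitrary reward class. Unlike bounds based on the eluder dimension or the star number, it has no factor for the entropy of the class. The proof combines an information-theoretic analysis over windows of rounds with an entropy inequality for unions of random sets.
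\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
In a causal bandit problem \citep{lattimore2016}, a learner repeatedly intervenes on a system of variables and collects a reward. \citet{lu2020} considered a learner who knows how every intervention distributes the parents of the reward. With $n$ parents taking $k$ values each, there are $K=k^n$ parent configurations. Their causal UCB and causal Thompson Sampling (C-TS) algorithms have regret $\tilde O(\sqrt{KT})$ over $T$ rounds, however many interventions there are.\footnote{$\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ and $\log K$. Our theorems display these factors. Logarithms are natural unless a base is shown, and $C,c$ are positive universal constants that may change from line to line.}

This moves the exponential cost from the interventions to the parents. In their email campaign application, thirty binary attributes of a message would already give over a billion configurations. Their remedy is a linear reward model. However, knowledge about causes often has a logical form. A marketer may believe that recipients click when a few attributes occur together, such as a short subject and a morning delivery, without knowing which combinations matter. Epidemiologists likewise describe a disease as the result of any one of several sufficient causes \citep{rothman1976}. Such rewards need not lie in a linear space of small dimension.

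We ask which number replaces $K$ when the learner has knowledge of this kind. The general theory of structured bandits does not answer the question. Its bounds have the form $\sqrt{\text{dimension}\times\text{entropy}\times T}$, where the first factor pays for exploration and the second for estimation. With no knowledge of the reward both factors are about $K$, so the theory does not even recover $\sqrt{KT}$.

The difficulty comes from the causal setting. Suppose the mean reward is high on an unknown set $S$ from a known family $\cC$, and low elsewhere. A learner who could set the parents directly would choose a minimal set of configurations meeting every nonempty member of $\cC$, and would run a standard bandit algorithm on it. In a causal bandit the parents are random. The value of an intervention depends on all of $S$, exponentially many interventions can be optimal, and the learner may never see the same configuration twice.

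\subsection{OUR CONTRIBUTIONS}
We associate a combinatorial number $s(\cF)\le K$ with every reward class $\cF$. We prove that C-TS has Bayesian regret $O(\sqrt{s(\cF)\,T\log K}\,\log^3T)$ in every causal model, and that the same bound is achievable in the worst case (Theorem~\ref{thm:main}). Neither the number of interventions nor the entropy of $\cF$ appears.

This bound determines the minimax regret, up to logarithmic factors, for two kinds of logical knowledge (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For one unknown rule from $\cC$, and for any number of sufficient causes from $\cC$, the minimax regrets are respectively
\[
\tilde\Theta\Big(\min\big\{T,\sqrt{s_1T}\big\}\Big)
\qquad\text{and}\qquad
\tilde\Theta\Big(\max_{L\ge1}\min\big\{T/L,\sqrt{s_LT}\big\}\Big).
\]
Here $s_1$ is the non-redundancy of $\cC$ and $s_L$ is a version with $L$ layers. The lower bounds hold for every family with two incomparable members. Taking $\cC$ to be the singletons recovers the rate of \citet{lu2020}. For causes that involve a fixed number $r$ of $n$ binary parents, we obtain regret $n^{(r+1)/2}\sqrt T$ up to powers of $\log T$, where bounds of product form give at best $n^r\sqrt T$.

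We also prove two limits on improvement. The factor $\sqrt{\log K}$ is necessary for some families (Theorem~\ref{thm:log}). The usual star number cannot replace $s(\cF)$, even for mean rewards with only three values (Theorem~\ref{thm:star}).

\subsection{RELATED WORK}
The setting of \citet{lu2020} is also known as bandits with post-action context or mediator feedback. \citet{nair2021} and \citet{metelli2021} gave conditions for bounded regret. \citet{bilodeau2022} and \citet{liu2024} studied adaptation to the presence of a separating variable. \citet{eldowa2024} bounded the regret by a capacity of the interventional distributions, and \citet{drazkowski2026} obtained best-of-both-worlds guarantees with worst-case regret $O(\sqrt{KT})$. These works leave the reward function unrestricted.

For general reward classes, \citet{russo2013} introduced the eluder dimension. \citet{brooks2025} used it to analyze Thompson Sampling when actions affect rewards through an observed random treatment, which is the closest setting to ours. \citet{foster2021a} and \citet{foster2021b} gave bandit bounds in terms of the smaller star number of \citet{hanneke2015}. These general guarantees pay both for a dimension and for estimation. Non-redundancy is a one-sided form of the star number.

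Non-redundancy was introduced for constraint satisfaction by \citet{bessiere2020}. \citet{brakensiek2025} showed that it governs the sparsification of codes. Using the entropy method that \citet{gilmer2022} developed for union-closed families, they proved that a random set with small marginals has small entropy when its family has small non-redundancy. This idea is central to our analysis. Lemma~\ref{lem:sketch} is an approximate form of their inequality that does not depend on the size of the ground set. \citet{devale2026} applied Gilmer's theorem to mistake bounds in apple tasting.

We use the information-theoretic framework of \citet{russo2016}, and we pass from Bayesian to worst-case regret by minimax duality, as in \citet{bubeck2015}. The main new step is Lemma~\ref{lem:window}, which charges the regret of one round to the information gained over a long window.

\section{PROBLEM SETUP}\label{sec:setup}
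Let $\cZ$ be the set of configurations of the parents of the reward, with $K=|\cZ|\ge2$. A \emph{mechanism} is a finite intervention set $\cA$ with a distribution $P(\cdot\,|a)$ on $\cZ$ for each $a\in\cA$. Every causal model with a given intervention set defines a mechanism. Conversely, every mechanism arises from a model in which one manipulable variable points to all the parents and the parents form a complete acyclic graph.

The learner knows the mechanism and a class $\cF$ of functions $\cZ\to[0,1]$ that contains the mean reward $f$. In round $t$ it chooses $a_t$, and observes $Z_t\sim P(\cdot\,|a_t)$ and a reward $Y_t\in[-1,2]$. Given the past, $a_t$ and $Z_t$, the reward has mean $f(Z_t)$. The noise is otherwise arbitrary. Let $\mu_a=\sum_zP(z|a)f(z)$, and let $a^*(f)$ maximize $\mu_a$, with a fixed rule for ties. The regret is $R_T=\sum_{t\le T}(\mu_{a^*(f)}-\mu_{a_t})$.

\textbf{Bayesian regret:} $BR_T$ is the expectation of $R_T$ when $f$ is drawn from a finitely supported prior on $\cF$.

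\textbf{Minimax regret:} We write
\[
R_T^*(\cF)=\sup_{\text{mechanisms}}\ \inf_{\text{policies}}\ \sup_{f\in\cF,\ \text{noise}}\E[R_T].
\]
This is the best guarantee that holds whatever the interventions are.

\textbf{Logical knowledge:} A family $\cC$ of subsets of $\cZ$ defines two reward classes:
\begin{align*}
\Frule(\cC)&=\{\alpha+\Delta\one_S:\ S\in\cC,\ 0\le\alpha\le\alpha+\Delta\le1\},\\
\Fmax(\cC)&=\Big\{\max_{S\in\cC}w_S\one_S:\ w\in[0,1]^{\cC}\Big\}.
\end{align*}
In the first, an unknown rule raises an unknown baseline by an unknown amount. In the second, each member of $\cC$ is a candidate sufficient cause, and the strongest cause present determines the mean reward. Every class closed under pointwise maxima and composition with nondecreasing maps $[0,1]\to[0,1]$ has this second form, with $\cC$ its family of superlevel sets.

\begin{defini}[Non-redundancy]
A set $D\subseteq\cZ$ is \emph{isolated} by $\cC$ if for every $z\in D$ some $S\in\cC$ has $S\cap D=\{z\}$. The non-redundancy $s(\cC)$ is the largest size of such a set. For a class of functions, define
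\[
s(\cF)=\max_{g\in\cF,\ b\in\mathbb R}\ s\Big(\big\{\{z:f(z)\ge g(z)+b\}:f\in\cF\big\}\Big).
\]
\end{defini}

\begin{defini}[Layered non-redundancy]
For an integer $L\ge1$, let $s_L=s_L(\cC)$ be the largest total size of disjoint, possibly empty sets $D_1,\dots,D_L$ with the following property: for every $\ell$ and $z\in D_\ell$, some $S\in\cC$ has $S\cap(D_1\cup\dots\cup D_\ell)=\{z\}$. Put
\[
\Phi_T(\cC)=\max_{L\ge1}\min\big\{T/L,\ \sqrt{s_LT}\big\}.
\]
\end{defini}

Thus $s_1=s(\cC)$ and $s_L\le s_{L+1}\le s_L+s_1$. As $L$ grows, $s_L$ increases from the size of the largest identity submatrix of the incidence matrix of $\cC$ to the size of its largest triangular submatrix with unit diagonal.

\section{CAUSAL THOMPSON SAMPLING WITH A REWARD CLASS}\label{sec:algo}
Algorithm~\ref{algo:cts} is the C-TS algorithm of \citet{lu2020} with a general prior. Like their Beta version, it replaces each reward by a coin. The coin has mean $(1+f(Z_t))/3$ under every noise distribution, so the posterior update is exact.

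\begin{algorithm}[h]
\caption{C-TS with a General Prior}\label{algo:cts}
\begin{algorithmic}
\STATE \textbf{Input:} a mechanism and a prior $Q_0$ on $\cF$.
\FOR{$t=1,2,\dots$}
\STATE Sample $f_t\sim Q_{t-1}$ and play $a_t=a^*(f_t)$.
\STATE Observe $Z_t$ and $Y_t$. Draw $B_t\sim\mathrm{Bernoulli}((1+Y_t)/3)$.
\STATE Set $Q_t(f)\propto Q_{t-1}(f)\,(1+f(Z_t))^{B_t}\,(2-f(Z_t))^{1-B_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{GENERAL REWARD CLASSES}
\begin{thm}[Regret Bound for C-TS]\label{thm:main}
Let $\epsilon\ge0$, and let $s\ge1$ and $T\ge2$ be integers. Suppose that every $f\in\cF$ is within $\epsilon$ in the supremum norm of a member of a class $\cF'\subseteq[0,1]^{\cZ}$ with $s(\cF')\le s$. Then for every mechanism and every prior, Algorithm~\ref{algo:cts} satisfies
\[
BR_T\le C\epsilon T+C\sqrt{sT\log K}\,\log^3T.
\]
The same bound holds for $R_T^*(\cF)$.
\end{thm}

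The algorithm does not use $\epsilon$, $s$ or $T$. We outline the proof, which is in the appendix. Let $Z^*$ be a draw of the parents under the optimal intervention. C-TS observes configurations drawn from the posterior distribution of $Z^*$. It can gain at most $\log K$ nats of information about $Z^*$, so this distribution changes little over most windows of rounds.

Regret arises when $Z^*$ falls in the set $S$ on which $f$ exceeds an independent posterior sample by some margin $\delta$. Suppose that each configuration belongs to $S$ with posterior probability about $p$. One observation then carries only about $p\delta^2$ nats about $S$. Dividing the entropy of the whole class by this small rate is what produces bounds of product form. However, a set with such small marginals contains only about $ps$ nats. The two factors $p$ cancel, and about $s/\delta^2$ rounds suffice to halve the probabilities at most configurations. After logarithmically many halvings, the configurations that were left behind form a small known set. If $Z^*$ often lies in that set, then the window has revealed information about $Z^*$.

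\subsection{RULES AND SUFFICIENT CAUSES}
\begin{thm}[Regret Bounds under Logical Knowledge]\label{thm:upper}
For every family $\cC$ with a nonempty member and every $T\ge2$,
\begin{align*}
R_T^*(\Frule(\cC))&\le C\min\{T,\sqrt{s_1T}\}\,\sqrt{\log K}\,\log^3T,\\
R_T^*(\Fmax(\cC))&\le C\,\Phi_T(\cC)\,\sqrt{\log K}\,\log^3T.
\end{align*}
The Bayesian regret of C-TS obeys the same bounds for every mechanism and prior.
\end{thm}

\textbf{Remark:} Any function whose nonempty superlevel sets lie in $\cC$ belongs to $\Fmax(\cC)$. The second bound therefore applies to every reward class, through its superlevel sets.

\section{LOWER BOUNDS}\label{sec:lower}
The following lower bounds apply to all policies. The first matches Theorem~\ref{thm:upper} for each family separately. Its assumption $s_1\ge2$ says that $\cC$ has two members neither of which contains the other.

\begin{thm}[Lower Bound for Every Family]\label{thm:lower}
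If $s_1(\cC)\ge2$, then for every $T\ge1$,
\[
R_T^*(\Frule(\cC))\ge c\min\{T,\sqrt{s_1T}\},
\qquad
R_T^*(\Fmax(\cC))\ge c\,\Phi_T(\cC).
\]
\end{thm}

For a deterministic mechanism and the class $\Frule(\cC)$, the logarithms are unnecessary. Take a minimal set of reachable configurations that meets every member of $\cC$ containing a reachable configuration. This set is isolated, so at most $s_1$ arms need to be considered. With random parents, the factor $\sqrt{\log K}$ can be unavoidable.

\begin{thm}[The Factor $\sqrt{\log K}$ Is Necessary]\label{thm:log}
For all integers $b\ge1$ and $M\ge\max\{16,b\}$ there is a family $\cC$ on $K=2bM$ configurations with $s_1\le2b$ such that, for every $T$,
\[
R_T^*(\Frule(\cC))\ge c\min\big\{T,\sqrt{bT\log K}\big\}.
\]
\end{thm}

The \emph{star number} of a class is the largest $m$ for which there are configurations $z_1,\dots,z_m$ and members $f_0,\dots,f_m$ such that, for $i,j\ge1$, $f_i(z_j)\ne f_0(z_j)$ exactly when $i=j$. For indicator functions, $s_1$ exceeds the star number by at most one, and it can be far smaller. For example, the complements of singletons have $s_1=2$ and star number at least $K-1$. Theorem~\ref{thm:upper} thus gives regret $\tilde O(\sqrt{\text{star number}\times T})$ for classes with two values. This conclusion fails with three values.

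\begin{thm}[The Star Number Does Not Suffice]\label{thm:star}
For every integer $D\ge4$ there is a class $\cF\subseteq\{0,\frac12,1\}^{\cZ}$ with $K=8D^4$ such that the star number and $\log|\cF|$ are both at most $CD\log D$, while $R_T^*(\cF)\ge T/4$ for all $T\le D^2/16$.
\end{thm}

\section{EXAMPLES}\label{sec:examples}
We evaluate the rate for $\Fmax(\cC)$ in three cases, assuming $T\ge s_1\ge2$.

\textbf{No knowledge of the reward:} If $\cC$ consists of the singletons, then $\Fmax(\cC)$ contains every function and $s_L=K$. The rate is $\sqrt{KT}$.

\textbf{Causes with few components:} Let $\cZ=[k]^n$ and $1\le r\le n/3$. Let $\cC$ consist of the sets obtained by fixing the values of at most $r$ parents, and put $d=\binom nr(k-1)^r$. The $d$ configurations with exactly $r$ coordinates different from $1$ are isolated, so $s_1\ge d$. A triangular submatrix with unit diagonal has full rank, so
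\[
s_L\le\dim\mathrm{span}\{\one_S:S\in\cC\}=\sum_{j\le r}\binom nj(k-1)^j\le2d .
\]
Therefore
\[
c\sqrt{dT}\le R_T^*(\Fmax(\cC))\le C\sqrt{dTn\log k}\,\log^3T.
\]
The class contains the constant $1$ and the indicator of the complement of each configuration. Its linear span thus has dimension $k^n$, and a linear model gives no saving. It also takes arbitrary values on the $d$ isolated configurations. Its star number, eluder dimension and metric entropy are therefore all $\Omega(d)$, and bounds of product form give at best $d\sqrt T$.

\textbf{Monotone effects:} Let $\cZ$ be partially ordered, and let $\cC$ consist of the sets $\{z':z'\ge z\}$. Then $\Fmax(\cC)$ is the class of monotone functions, and $s_L$ is the largest size of a union of $L$ antichains. Indeed, each layer is an antichain, and a union of $L$ antichains can be layered by height. This gives the rate for every partial order that is not a chain. For a dose with $k$ levels whose effect is monotone within each of $b\ge2$ groups, $s_L=b\min\{L,k\}$ and the rate is $\min\{b^{1/3}T^{2/3},\sqrt{bkT}\}$. The exponent $2/3$ is the one familiar from posted pricing \citep{kleinberg2003}.

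\section{DISCUSSION \& FUTURE WORK}\label{sec:diss}
For rules and sufficient causes, non-redundancy plays the role that the number of parent configurations plays for unrestricted rewards. C-TS attains the resulting rates without tuning. Three questions remain open.

\textbf{Computation:} Posterior sampling and optimization over interventions can be expensive, and our worst-case policy comes from the minimax theorem. We do not know whether an efficient algorithm attains the rate for causes with few components.

\textbf{Individual mechanisms:} Our lower bounds choose a hard mechanism for each reward class. A particular mechanism can be much easier, as the bounds of \citet{eldowa2024} show. A sharp bound for each pair of a mechanism and a class would have to combine both kinds of structure.

\textbf{Other reward classes:} Theorem~\ref{thm:main} applies to every class, but we claim tightness only for $\Frule$ and $\Fmax$. For linear classes, for example, $s(\cF)$ can be much larger than the dimension. Theorem~\ref{thm:star} shows that a general answer cannot simply be the square root of the star number times $T$.

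\appendix
\section{Proofs of the Theorems}

\subsection{Two Lemmas on Random Sets}
We use two standard facts about a family of subsets of $\cZ$ with VC dimension at most $s$. It has at most $(K+1)^s$ members \citep{sauer1972}. For every distribution $\nu$ and $\eta\in(0,1]$, it has an $\eta$-cover of size at most $e(s+1)(2e/\eta)^s$ in the distance $\nu(U\triangle U')$ \citep{haussler1995}.

If unions of members of a family $\cD$ shatter a set $D$, then each $z\in D$ is the only point of $D$ in some union, and hence in some member. So both $\cD$ and its family of unions have VC dimension at most $s(\cD)$. Also, intersecting all members of $\cD$ with a fixed set does not increase $s(\cD)$.

In the next two lemmas, $s\ge1$, $s(\cD)\le s$ and $p\in(0,1]$. The set $S$ is a random member of $\cD$ with $\PP(z\in S)\le p$ for every $z\in\cZ$.

\begin{lemma}\label{lem:sketch}
For every distribution $\nu$ on $\cZ$ and $\eta\in(0,1/2]$, there is a random set $W$, computed from $S$ and independent randomness, such that
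\[
\E\,\nu(W\triangle S)\le\eta
\qquad\text{and}\qquad
I(S;W)\le Cps\log^2(1/\eta).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil\log_2(2/\eta)\rceil$ and $r=\lceil1/(2p)\rceil$. By Haussler's bound there is a map $\pi$ on unions of members of $\cD$ that takes at most $\exp(Cs\log(1/\eta))$ values and satisfies $\nu(U\triangle\pi(U))\le\eta/(2N)$ for every union $U$.

Let $S_1=S$, let $S_2,\dots,S_r$ be independent copies, and put $U=S_1\cup\dots\cup S_r$. By symmetry and independence,
\[
r\,I(S;\pi(U))=\sum_{i=1}^rI(S_i;\pi(U))\le I(S_1,\dots,S_r;\pi(U))\le Cs\log(1/\eta).
\]
Repeat the construction $N$ times, keeping $S$ and drawing fresh copies each time. This gives $U_1,\dots,U_N$. Put $W=\bigcap_j\pi(U_j)$. The $U_j$ are independent given $S$, so
\[
I(S;W)\le\sum_{j=1}^NI(S;\pi(U_j))\le\frac{CNs\log(1/\eta)}{r}\le Cps\log^2(1/\eta).
\]
Each $U_j$ contains $S$. Given $S$, a point outside $S$ lies in $U_j$ with probability at most $(r-1)p\le1/2$, independently over $j$. Hence $\E\,\nu(S\triangle\bigcap_jU_j)\le2^{-N}\le\eta/2$. Replacing every $U_j$ by $\pi(U_j)$ changes the intersection on a set of measure at most $\eta/2$.
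\end{proof}

\begin{lemma}\label{lem:rare}
Let $Z$ be a random configuration that may depend on $S$ arbitrarily. Then $\PP(Z\in S)\le s/N+Np$ for every integer $N\ge1$.
\end{lemma}

\begin{proof}
Draw $N$ independent copies $(S_i,Z_i)$ of $(S,Z)$. Call $i$ good if $Z_i\in S_i$ and $Z_j\notin S_i$ for all $j\ne i$. The points $Z_i$ with $i$ good are distinct and form an isolated set, so there are at most $s$ good indices. For $j\ne i$, independence gives $\PP(Z_j\in S_i)\le p$. The expected number of good indices is therefore at least $N(\PP(Z\in S)-Np)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (C-TS)}
We let the algorithm continue after round $T$. Write $O_t=(a_t,Z_t,B_t)$ and $\cH_t=(O_1,\dots,O_t)$. Let $\PP_t$, $\E_t$ and $I_t$ denote probability, expectation and mutual information under the conditional law given $\cH_t$. Given $f$, draw $Z^*\sim P(\cdot\,|a^*(f))$ independently of the interaction. Put
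\[
\bar f_t=\E_tf,\qquad\nu_t(z)=\PP_t(Z^*=z),\qquad\|h\|_\nu^2=\sum_z\nu(z)h(z)^2 .
\]
Both $\bar f_t(z)$ and $\nu_t(z)$ are martingales. Given $\cH_t$, the pair $(a_{t+1},Z_{t+1})$ is independent of $(f,Z^*)$, and $Z_{t+1}$ has law $\nu_t$. Consequently,
\begin{equation}\label{eq:regret}
BR_T=\sum_{t=0}^{T-1}\E\big[f(Z^*)-\bar f_t(Z^*)\big].
\end{equation}

Suppose that a finitely valued variable $W$, unseen by the learner, is computed from $f$, $\cH_t$ and independent randomness. For $\tau\ge t$, given $\cH_\tau$, $W$, $a_{\tau+1}$ and $Z_{\tau+1}=z$, the coin $B_{\tau+1}$ has mean $(1+\E_\tau[f(z)|W])/3$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
I_\tau(W;O_{\tau+1})\ge\tfrac29\,\E_\tau\big\|\E_\tau[f|W]-\bar f_\tau\big\|_{\nu_\tau}^2 .
\end{equation}
Given $f$ and $\cH_t$, the variable $W$ is independent of later observations. The chain rule and the data processing inequality give
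\begin{equation}\label{eq:chain}
\sum_{\tau\ge t}\E_t\,I_\tau(W;O_{\tau+1})\le I_t(W;f).
\end{equation}

\begin{lemma}\label{lem:window}
Fix $t$ and $\cH_t$. Let $u:\cZ\to[0,1]$, $\delta\in(0,1]$ and $s(\cD)\le s$. Let $S\in\cD$ be a function of $f$ such that $f\ge u+\delta$ on $S$. Then for all integers $m,J\ge1$,
\[
\PP_t(Z^*\in S)\le C\left[I_t(Z^*;\cH_{t+2Jm})+\frac{\E_t\|f-u\|_{\nu_t}^2}{\delta^2}+\frac{Js(J+\log m)^2}{m\delta^2}+s2^{-J}\right].
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_t$, $t'=t+2Jm$ and $I=I_t(Z^*;\cH_{t'})=\E_t\,\mathrm{KL}(\nu_{t'}\|\nu)$.

\emph{Step 1: discarded configurations.} For $t\le\tau\le t'$, let $G_\tau$ be the set of $z$ such that
\[
\nu_\sigma(z)<\nu(z)/2\quad\text{or}\quad\bar f_\sigma(z)>u(z)+\delta/2\qquad\text{for some }\sigma\in[t,\tau].
\]
The set $G_\tau$ is determined by $\cH_\tau$ and increases with $\tau$. The function $\psi(x)=x\log x-x+1$ is nonnegative and convex, and it exceeds $1/7$ on $[0,1/2]$. Moreover,
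\[
I=\sum_{z:\nu(z)>0}\nu(z)\,\E_t\psi\big(\nu_{t'}(z)/\nu(z)\big).
\]
For each $z$ with $\nu(z)>0$, apply Doob's maximal inequality to the nonnegative submartingales $\psi(\nu_\tau(z)/\nu(z))$ and $(\bar f_\tau(z)-u(z))^2$. Averaging over $\nu$ and using Jensen's inequality yields
\begin{equation}\label{eq:discard}
\E_t\,\nu(G_{t'})\le7I+4\delta^{-2}\,\E_t\|f-u\|_\nu^2 .
\end{equation}

\emph{Step 2: halving the marginals.} Let $t_\ell=t+\ell m$. Define $A_0=\cZ$ and
\[
A_{\ell+1}=\big\{z\in A_\ell:\ \PP_{t_{\ell+1}}(z\in S)\le2^{-\ell-1}\big\},\qquad0\le\ell<2J .
\]
Fix $\ell$, condition on $\cH_{t_\ell}$, and put $p=2^{-\ell}$ and $S'=S\cap A_\ell$. Every marginal of $S'$ is at most $p$. Apply Lemma~\ref{lem:sketch} with $\eta=p/(2m)$. It gives a set $W$, depending on $f$ only through $S'$, with
\begin{equation}\label{eq:W}
\E_{t_\ell}\,\nu(W\triangle S')\le\frac p{2m},\qquad I_{t_\ell}(W;f)\le Cps(J+\log m)^2 .
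\end{equation}

Let $t_\ell\le\tau<t_{\ell+1}$ and $z\notin G_\tau$, and put $X=\E_\tau[f(z)|W]-\bar f_\tau(z)$. We have $f(z)\ge u(z)+\delta-2\cdot\one\{z\notin S'\}$ and $\bar f_\tau(z)\le u(z)+\delta/2$. Hence $X\ge\delta/2-2\,\PP_\tau(z\notin S'|W)$. Since $X^2\ge0$ and $X^2\ge\delta X-\delta^2/4$,
\[
X^2\ge\one\{z\in W\}\Big(\frac{\delta^2}4-2\delta\,\PP_\tau(z\notin S'|W)\Big).
\]
Taking expectations and using $\delta^2/4\le2\delta$ gives
\[
\E_\tau X^2\ge\frac{\delta^2}4\,\PP_\tau(z\in S')-2\delta\,\PP_\tau(z\in W\triangle S').
\]
Outside $G_\tau$ we also have $\nu_\tau\ge\nu/2$. Keeping only these configurations in \eqref{eq:pinsker}, we obtain
\[
I_\tau(W;O_{\tau+1})\ge\frac{\delta^2}{36}\,\E_\tau\,\nu(S'\setminus G_\tau)-\frac{2\delta}9\,\E_\tau\,\nu(W\triangle S').
\]
Sum over the $m$ values of $\tau$ and take expectations. By \eqref{eq:chain}, \eqref{eq:W} and $G_\tau\subseteq G_{t_{\ell+1}}$,
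\[
\E_{t_\ell}\,\nu(S'\setminus G_{t_{\ell+1}})\le\frac{Cps(J+\log m)^2}{m\delta^2}.
\]
Given $\cH_{t_{\ell+1}}$, the sets $A_{\ell+1}$ and $G_{t_{\ell+1}}$ are fixed, and each point of $A_\ell\setminus A_{\ell+1}$ belongs to $S'$ with probability greater than $p/2$. The factor $p$ therefore cancels:
\begin{equation}\label{eq:stage}
\E_{t_\ell}\,\nu\big(A_\ell\setminus(A_{\ell+1}\cup G_{t_{\ell+1}})\big)\le\frac{Cs(J+\log m)^2}{m\delta^2}.
\end{equation}

\emph{Step 3: locating $Z^*$.} The set $U=\cZ\setminus A_{2J}$ is determined by $\cH_{t'}$. Summing \eqref{eq:stage} over $\ell$ and adding \eqref{eq:discard} gives
\begin{equation}\label{eq:U}
\E_t\,\nu(U)\le7I+\frac{4\,\E_t\|f-u\|_\nu^2}{\delta^2}+\frac{CJs(J+\log m)^2}{m\delta^2}.
\end{equation}
The variational formula for relative entropy, applied to $\one_U$, gives
\[
\nu_{t'}(U)\le\mathrm{KL}(\nu_{t'}\|\nu)+\log\big(1+(e-1)\nu(U)\big).
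\]
Thus $\PP_t(Z^*\in U)\le I+2\,\E_t\,\nu(U)$. Finally, given $\cH_{t'}$, every marginal of $S\cap A_{2J}$ is at most $4^{-J}$. Lemma~\ref{lem:rare} with $N=2^J$ gives $\PP_{t'}(Z^*\in S\cap A_{2J})\le(s+1)2^{-J}$. Since $S\subseteq U\cup(S\cap A_{2J})$, these two bounds and \eqref{eq:U} prove the lemma.
\end{proof}

For each $f\in\cF$, fix $\tilde f\in\cF'$ with $\|f-\tilde f\|_\infty\le\epsilon$.

\begin{lemma}\label{lem:variance}
The total prediction error $V=\sum_{t=0}^{T-1}\E\|f-\bar f_t\|_{\nu_t}^2$ satisfies $V\le C(s\log K\log T+\epsilon^2T)$.
\end{lemma}

\begin{proof}
Consider a subset of $\cF'$ with diameter at most $\rho$ in the supremum norm, and choose a member $g$. Classify its members $h$ by the three sets $\{h\ge g+i\rho/2\}$, $i=-1,0,1$. By Sauer's bound there are at most $(K+1)^{3s}$ classes. Each class confines every value $h(z)$ to an interval of length $\rho/2$, so it has diameter at most $\rho/2$.

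Starting from $\rho=1$ and repeating, we partition $\cF'$ into at most $\exp(Cs\log K\log T)$ cells of diameter at most $T^{-1/2}$. Let $W$ be the cell containing $\tilde f$. Then $\|f-\E_t[f|W]\|_\infty\le2\epsilon+T^{-1/2}$. The law of total variance and \eqref{eq:pinsker} give
\[
\E_t\|f-\bar f_t\|_{\nu_t}^2\le(2\epsilon+T^{-1/2})^2+\tfrac92\,I_t(W;O_{t+1}).
\]
Sum over $t$, and use \eqref{eq:chain} with $I(W;f)\le H(W)\le Cs\log K\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regret is at most $T$, so we may assume $s\log K\le T$. Put
\[
\delta_0=2\epsilon+\sqrt{s\log K\log T/T},\qquad\Gamma=\{2^j\delta_0:j=0,1,\dots\}\cap(0,1/2].
\]
Then $|\Gamma|\le C\log T$ and $\sum_{\delta\in\Gamma}1/\delta\le2/\delta_0$. Lemma~\ref{lem:variance} gives $V\le CT\delta_0^2$. By summing a geometric series, every $x\le1$ satisfies
\[
x\le2\delta_0+\sum_{\delta\in\Gamma}2\delta\,\one\{x\ge2\delta\}.
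\]
Given $\cH_t$, draw $g$ from the posterior, independently of everything else. Put $S_\delta=\{z:\tilde f(z)\ge\tilde g(z)+2\delta\}$. Then
\begin{equation}\label{eq:layers}
\E_t[f(Z^*)-\bar f_t(Z^*)]=\E_t[f(Z^*)-g(Z^*)]\le3\delta_0+\sum_{\delta\in\Gamma}2\delta\,\PP_t(Z^*\in S_\delta).
\end{equation}
For fixed $g$, the set $S_\delta$ ranges over a family of non-redundancy at most $s$. On $S_\delta$ we have $f\ge g+2\delta-2\epsilon\ge g+\delta$. Apply Lemma~\ref{lem:window} with
\[
u=g,\qquad J=\lceil\log_2(sT)\rceil,\qquad m=m_\delta=\Big\lceil\frac{\log T}\delta\sqrt{\frac{sT}{\log K}}\,\Big\rceil .
\]
The quantity inside the last ceiling is at least $1$, and $J+\log m_\delta\le C\log T$. Averaging over $g$ gives $\E_t\|f-g\|_{\nu_t}^2=2\,\E_t\|f-\bar f_t\|_{\nu_t}^2$. Each round belongs to at most $2Jm_\delta$ windows, so the chain rule gives
\[
\sum_{t=0}^{T-1}\E\,I_t(Z^*;\cH_{t+2Jm_\delta})\le2Jm_\delta\,H(Z^*)\le2Jm_\delta\log K .
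\]
Substituting into \eqref{eq:layers} and \eqref{eq:regret}, we find
\[
BR_T\le3\delta_0T+C\sum_{\delta\in\Gamma}\left[\delta Jm_\delta\log K+\frac V\delta+\frac{Ts\log^3T}{m_\delta\,\delta}+\delta\right].
\]
The first and third terms in the bracket are each at most $C\sqrt{sT\log K}\log^2T$. The second terms sum to at most $C\delta_0T$, and the fourth terms sum to at most $1$. This proves the Bayesian bound.

For the worst-case bound, fix a mechanism. There are finitely many deterministic $T$-round policies that use only the observations $O_t$. Their mixtures form a compact simplex, which contains C-TS for every prior. The expected regret of a mixture is linear in the mixture and does not depend on the noise distribution. For every finite subset of $\cF$, the Bayesian bound and von Neumann's minimax theorem give a mixture that satisfies the bound at every member of the subset. By compactness, one mixture satisfies it for all $f\in\cF$.
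\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Rules.} Fix $g\in\Frule(\cC)$ and $b\in\mathbb R$. Suppose $D$ is isolated by the sets $\{f\ge g+b\}$, and let $f_z=\alpha_z+\Delta_z\one_{S_z}$ isolate $z\in D$. Split $D$ into two parts on each of which $g$ is constant. If $z\ne z'$ lie in the same part, then $f_z(z)>f_z(z')$, so $z\in S_z$ and $z'\notin S_z$. Each part therefore has at most one point or is isolated by $\cC$. Hence $s(\Frule(\cC))\le2s_1$. Apply Theorem~\ref{thm:main} with $\epsilon=0$, together with the bound $R_T\le T$.

\emph{Sufficient causes.} Let $\cF'$ be the subclass of $\Fmax(\cC)$ with all weights in $\{0,1/L,\dots,1\}$. It approximates $\Fmax(\cC)$ within $1/L$. We claim that $s(\cF')\le s_L$.

Let $u$ be any function, and suppose that $D$ is isolated by the sets $\{f\ge u\}$, $f\in\cF'$. We may assume $|D|\ge2$, in which case $0<u\le1$ on $D$. Place $z\in D$ in layer $\ell(z)=\lceil Lu(z)\rceil$. The function $f_z$ that isolates $z$ has $f_z(z)\ge\ell(z)/L$. So it gives weight at least $\ell(z)/L$ to some $S_z\in\cC$ containing $z$. If another point $z'\in D$ with $\ell(z')\le\ell(z)$ were in $S_z$, then $f_z(z')\ge u(z')$, a contradiction. This proves the claim.

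Theorem~\ref{thm:main} now bounds the regret by $CT/L+C\sqrt{s_LT\log K}\log^3T$ for every $L$. If $\sqrt{s_1T}\ge T$, then $\Phi_T(\cC)=T$ and there is nothing to prove. Otherwise let $L\ge2$ be the least integer with $\sqrt{s_LT}\ge T/L$. Then $T/L\le\Phi_T(\cC)$, and minimality gives $\sqrt{s_{L-1}T}\le\Phi_T(\cC)$. Since $s_L\le2s_{L-1}$, the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof and the next, rewards take the values $-1$ and $2$. A reward with mean $x\in[0,1]$ equals $2$ with probability $(1+x)/3\in[1/3,2/3]$. The relative entropy between rewards with means $x$ and $y$ is then at most $(x-y)^2/2$. The following lemma uses the standard argument of \citet{auer2002}, with a mechanism that equalizes the baselines.

\begin{lemma}\label{lem:needle}
Let $z_1,\dots,z_N\in\cZ$ and $f_0,\dots,f_N\in\cF$ satisfy $f_i(z_j)=f_0(z_j)+h\one\{i=j\}$ for $i,j\ge1$, where $0<h\le\frac13\sqrt{N/T}$. Suppose that $N\ge4$, or that $N\ge2$ and the values $f_0(z_j)$ are all equal. Then $R_T^*(\cF)\ge hT/8$.
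\end{lemma}

\begin{proof}
If the baselines are equal, let intervention $i\in[N]$ produce $z_i$. Otherwise relabel so that $f_0(z_1)$ is the smallest baseline and $f_0(z_N)$ is the largest, and use interventions $i=2,\dots,N-1$. Intervention $i$ produces $z_i$ with probability $1/2$. With the remaining probability it draws from a distribution on $\{z_1,z_N\}$ under which $f_0$ has mean $f_0(z_1)+f_0(z_N)-f_0(z_i)$.

In either case there are $N'\ge\max\{2,N/2\}$ interventions, all with the same mean under $f_0$. Passing to $f_i$ changes only intervention $i$, and improves it by at least $h/2$. Let $T_i$ count the plays of $i$. By the chain rule and Pinsker's inequality,
\[
\E_{f_i}T_i\le\E_{f_0}T_i+\frac{Th}2\sqrt{\E_{f_0}T_i}.
\]
The average of the right side over the $N'$ interventions is at most $T/N'+\frac{Th}2\sqrt{T/N'}\le3T/4$. Some $f_i$ therefore has expected regret at least $hT/8$.
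\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an isolated set $\{z_1,\dots,z_{s_1}\}$ with isolating sets $S_i\in\cC$. The functions $f_0=0$ and $f_i=h\one_{S_i}$ belong to both classes. Lemma~\ref{lem:needle} with $h=\min\{1,\frac13\sqrt{s_1/T}\}$ gives the lower bound $c\min\{T,\sqrt{s_1T}\}$ for both.

It remains to show $R_T^*(\Fmax(\cC))\ge c\min\{T/L,\sqrt{s_LT}\}$ for every $L$. If $s_L\le3$, this follows from the bound just proved. Otherwise take a layered set $z_1,\dots,z_{s_L}$, with layers $\ell_i$ and corresponding sets $S_i\ni z_i$. For $j\ne i$, the inclusion $z_j\in S_i$ implies $\ell_j>\ell_i$. Put
\[
h=\min\Big\{\frac1L,\frac13\sqrt{\frac{s_L}T}\Big\},\qquad
f_0=\max_i\frac{\ell_i-1}L\one_{S_i},\qquad
f_i=\max\Big\{f_0,\Big(\frac{\ell_i-1}L+h\Big)\one_{S_i}\Big\}.
\]
These functions belong to $\Fmax(\cC)$. We have $f_0(z_j)=(\ell_j-1)/L$ and $f_i(z_i)=f_0(z_i)+h$. If $j\ne i$ and $z_j\in S_i$, then $(\ell_i-1)/L+h\le(\ell_j-1)/L$. Thus $f_i(z_j)=f_0(z_j)$ for all $j\ne i$, and Lemma~\ref{lem:needle} applies.
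\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
We hide a point between two opposite thresholds, a device also used for bilateral trade by \citet{cesabianchi2021}. Let $\cZ=[b]\times\{+,-\}\times[M]$. For $\theta\in[M]^b$, put
\[
S_\theta=\{(i,+,x):x\le\theta_i\}\cup\{(i,-,x):x\ge\theta_i\},
\]
and let $\cC$ consist of these sets. For fixed $i$ and sign, their restrictions are nested. An isolated set therefore has at most one point for each $i$ and sign, and $s_1\le2b$.

Let $\cA=[M]^b$, and let intervention $a$ produce a uniform point among the $2b$ points $(i,\pm,a_i)$. Draw $\theta$ uniformly and take
\[
f=\Delta\one_{S_\theta},\qquad\Delta=\min\big\{1,\sqrt{b\log M/(2T)}\big\}.
\]
The regret of one play of $a$ is $\frac\Delta{2b}|\{i:a_i\ne\theta_i\}|$.

It suffices to consider deterministic policies. Comparison with a reward of mean zero shows that each round gives at most $\Delta^2/2$ nats about $\theta$. The coordinates of $\theta$ are independent, so for $t\le T$,
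\[
\sum_{i=1}^bI(\theta_i;a_{t,i})\le I(\theta;a_t)\le\frac{T\Delta^2}2\le\frac{b\log M}4 .
\]
Fano's inequality gives $\PP(a_{t,i}=\theta_i)\le(I(\theta_i;a_{t,i})+\log2)/\log M$. Since $M\ge16$, the average of these probabilities over $i$ is at most $1/2$. The expected regret is thus at least $\Delta T/4$. Finally, $K\le2M^2$ gives $\log M\ge c\log K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}
\begin{proof}
Let $M=8D^2$ and $\cZ=[D]\times[D]\times[M]$. The first coordinate of a configuration is its \emph{block}, and the first two coordinates are its \emph{cell}.

Take a field of size $2^q$, where $q=\lceil\log_2(DM)\rceil$. Evaluate each polynomial of degree less than $D$ at $DM$ fixed distinct points, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value. This gives a binary linear code on $[D]\times[M]$ of dimension at most $Dq$. Any $D$ coordinates of a uniform codeword are independent fair bits. For $j,i\in[D]$ and a codeword $w$, define
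\[
f_{j,i,w}(j',i',x)=
\begin{cases}
1/2,&j'\ne j,\\
1,&(j',i')=(j,i),\\
w(i',x),&j'=j,\ i'\ne i.
\end{cases}
\]
Call $j$ the active block and $(j,i)$ the special cell. The class $\cF$ of these functions has $\log|\cF|\le CD\log D$.

\emph{Star number.} Consider a star with center $f_0$. For each of its points $z$, let $f_z$ be the member that differs from $f_0$ at $z$ and at no other star point. If $z$ is outside the active block of $f_0$, then $f_z$ differs from $f_0$ on the whole block of $z$. There are thus at most $D-1$ such points.

Suppose that the active block of $f_0$ has at least two star points. For each such point $z$, the function $f_z$ has the same active block. If $z$ is in the special cell of $f_z$, then $z$ is the only star point of that cell at which $f_0=0$. There are at most $D$ points of this kind.

For the remaining points, color the cells red or blue at random. Keep $z$ if its cell is red and the special cell of $f_z$ is blue. Some coloring keeps at least a quarter of these points. On the kept points, the codeword of $f_z$ equals $f_0+\one_{\{z\}}$ modulo $2$. These vectors are affinely independent, so at most $Dq+1$ points are kept. The star number is therefore at most $2D+4(Dq+1)\le CD\log D$.

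\emph{Regret.} Use one intervention per cell, producing a uniform point of that cell. Let rewards be Bernoulli, and draw $j,i,w$ uniformly. The optimal mean is $1$, so the expected regret is $\E\sum_t(1-Y_t)$.

Let $\PP_0$ be the law of the interaction when all rewards are independent fair bits. Let $E_{j,i}$ be the event that block $j$ is sampled at most $D$ times, at distinct points, and never in cell $(j,i)$. Every transcript in $E_{j,i}$ has the same probability under $\PP_0$ as under $f_{j,i,w}$ with $w$ uniform.

Under $\PP_0$, with $(j,i)$ uniform and independent of the interaction, block $j$ is sampled more than $D$ times with probability at most $T/D^2$. Cell $(j,i)$ is sampled with probability at most $T/D^2$. A repetition among the first $D$ samples of block $j$ has probability at most $D^2/(2M)$. Each of these probabilities is at most $1/16$. Hence the expected regret is at least
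\[
\frac1{D^2}\sum_{j,i}\E_0\Big[\one_{E_{j,i}}\sum_{t\le T}(1-Y_t)\Big]\ge\frac T2-\frac{3T}{16}\ge\frac T4. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Bessiere et~al.(2020)]{bessiere2020}
Bessiere, C., Carbonnel, C., and Katsirelos, G. (2020). Chain length and CSPs learnable with few queries. In \emph{AAAI}.

\bibitem[Bilodeau et~al.(2022)]{bilodeau2022}
Bilodeau, B., Wang, L., and Roy, D.~M. (2022). Adaptively exploiting $d$-separators with causal bandits. In \emph{NeurIPS}.

\bibitem[Brakensiek and Guruswami(2025)]{brakensiek2025}
Brakensiek, J. and Guruswami, V. (2025). Redundancy is all you need. In \emph{STOC}. arXiv:2411.03451.

\bibitem[Brooks et~al.(2025)]{brooks2025}
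Brooks, M., Durham, G., Hong, K., and Tewari, A. (2025). Generator-mediated bandits: Thompson sampling for GenAI-powered adaptive interventions. arXiv:2505.16311.

\bibitem[Bubeck et~al.(2015)]{bubeck2015}
Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}.

\bibitem[Cesa-Bianchi et~al.(2021)]{cesabianchi2021}
Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. (2021). A regret analysis of bilateral trade. In \emph{EC}.

\bibitem[Devale et~al.(2026)]{devale2026}
Devale, T., Phillips, R., and Ramaswami, A. (2026). Self-directed apple tasting. arXiv:2611.06677.

\bibitem[Drazkowski et~al.(2026)]{drazkowski2026}
Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. (2026). Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.

\bibitem[Eldowa et~al.(2024)]{eldowa2024}
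Eldowa, K., Cesa-Bianchi, N., Metelli, A.~M., and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

\bibitem[Foster et~al.(2021a)]{foster2021a}
Foster, D.~J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021a). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{COLT}.

\bibitem[Foster et~al.(2021b)]{foster2021b}
Foster, D.~J., Kakade, S.~M., Qian, J., and Rakhlin, A. (2021b). The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[Gilmer(2022)]{gilmer2022}
Gilmer, J. (2022). A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

\bibitem[Hanneke and Yang(2015)]{hanneke2015}
Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602.

\bibitem[Haussler(1995)]{haussler1995}
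Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232.

\bibitem[Kleinberg and Leighton(2003)]{kleinberg2003}
Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}.

\bibitem[Lattimore et~al.(2016)]{lattimore2016}
Lattimore, F., Lattimore, T., and Reid, M.~D. (2016). Causal bandits: Learning good interventions via causal inference. In \emph{NeurIPS}.

\bibitem[Liu et~al.(2024)]{liu2024}
Liu, Z., Attias, I., and Roy, D.~M. (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. In \emph{ICML}.

\bibitem[Lu et~al.(2020)]{lu2020}
Lu, Y., Meisami, A., Tewari, A., and Yan, Z. (2020). Regret analysis of bandit problems with causal background knowledge. In \emph{UAI}. arXiv:1910.04938.

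\bibitem[Metelli et~al.(2021)]{metelli2021}
Metelli, A.~M., Papini, M., D'Oro, P., and Restelli, M. (2021). Policy optimization as online learning with mediator feedback. In \emph{AAAI}.

\bibitem[Nair et~al.(2021)]{nair2021}
Nair, V., Patil, V., and Sinha, G. (2021). Budgeted and non-budgeted causal bandits. In \emph{AISTATS}.

\bibitem[Rothman(1976)]{rothman1976}
Rothman, K.~J. (1976). Causes. \emph{American Journal of Epidemiology}, 104(6):587--592.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
Russo, D. and Van~Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}.

\bibitem[Russo and Van~Roy(2016)]{russo2016}
Russo, D. and Van~Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30.

\bibitem[Sauer(1972)]{sauer1972}
Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147.

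\end{thebibliography}

\end{document}
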